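\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwComment{Comment}{$\triangleright$\ }{}
\SetKwInOut{Input}{Input}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Efficient Submodular Welfare with Noisy Bidders:\\ One Half is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular welfare is the standard application of submodular maximization under a matroid constraint. The known algorithms for matroids under persistent noise do not cover it when each bidder has her own noisy oracle, because the error on a bundle then recurs in every allocation that uses the bundle. This paper determines the optimal approximation ratio in that setting. For $m$ bidders and $n\geq\mathrm{Poly}(\log m,1/\eps)$ items, we give a polynomial-time $\left(\frac12-O(\eps)\right)$-approximation under sub-exponential noise. We show that $\frac12$ cannot be improved, even with unlimited queries. When $m/n\to0$, our ratio rises to the noiseless optimum $1-\frac1e$. The main tools are a rounding scheme that leaves enough items unallocated to smooth the noise, and a search procedure that makes the smoothing distribution agree with the items left over.
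\end{abstract}

\section{Introduction}
\label{sec:intro}
Here are three allocation tasks: (1) dividing advertising slots among advertisers whose audiences overlap; (2) assigning sensors to separate monitoring projects; and (3) distributing data sets among teams that train different models. Each is an instance of \emph{submodular welfare}. We split $n$ items into bundles $S_1,\dots,S_m$ so as to maximize $\sum_if_i(S_i)$, where the valuation $f_i$ of bidder $i$ is monotone and submodular. This amounts to maximizing one submodular function of bidder--item pairs under a partition matroid. With exact value oracles, greedy allocation achieves the ratio $1/2$~\cite{LLN}. Continuous greedy achieves $1-1/e$~\cite{V}, which is optimal for polynomially many queries~\cite{MSV}.

A bidder rarely knows her values exactly, and asking her the same question twice does not correct her mistake. Hassidim and Singer~\cite{HS17} model this by a \emph{persistent} noisy oracle $\tilde f(S)=\xi_Sf(S)$, with one independent multiplier for each set. They list uncertain agents in markets among their motivations, and prove guarantees for a cardinality constraint. Huang, Wang, Yang and Zhou~\cite{HWYZ} obtain the ratio $(1-1/e)/2$ for matroids, and $1-1/e$ for strongly base-orderable matroids of large rank, a class that contains the partition matroids. Bhawalkar et al.~\cite{BCFLL} obtain $1-1/e$ for all matroids of at least polylogarithmic rank.

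These results seem to settle welfare under noise, but the reduction does not preserve the noise model. They need a fresh multiplier for every \emph{allocation}. If the errors come from the bidders, there is one multiplier for every \emph{bidder and bundle}. Rearranging the other bundles does nothing to average out the error of bidder $i$. So each bidder needs her own smoothing items, and there may be as many bidders as items. This raises two questions.
\begin{itemize}
\item What fraction of the optimal welfare can be obtained when every bidder has her own persistent noisy oracle?
\item In polynomial time, do the loss due to noise and the computational loss of $1-1/e$ compound?
\end{itemize}
We show that the fraction is one half, and that the two losses do not compound.

\subsection{Our contributions}
We study submodular welfare with noisy bidders (Problem~\ref{prob:main}). Our main result is the following algorithm.

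\begin{theorem}[\textbf{Informal, see Theorem~\ref{thm:main}}]
Let $\eps>0$ and $n\geq\mathrm{Poly}(\log m,1/\eps)$. There is a $\mathrm{Poly}(m,n,1/\eps)$-time algorithm whose expected welfare is at least $\left(\frac12-O(\eps)\right)\OPT$. If $m\leq0.3n$, the ratio improves to $1-e^{-(1-m/n)}-O(\eps)$.
\end{theorem}

\noindent
The number of bidders may far exceed the number of items, and only a tail bound on the noise needs to be known. We are not aware of an earlier approximation guarantee for this problem. The second ratio tends to $1-1/e$ as $m/n\to0$, which is optimal already without noise~\cite{MSV}. The first ratio is optimal as well.

\begin{theorem}[\textbf{Informal, see Theorem~\ref{thm:lower}}]
With exponentially distributed noise and $m=n$, no algorithm achieves a ratio better than $\frac12+o(1)$, even if it queries every bidder on every bundle.
\end{theorem}

\noindent
Thus $m$ noisy oracles, one for each bidder, can be worth strictly less than one noisy oracle for the total welfare, which allows the ratio $1-1/e$~\cite{BCFLL}.

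We start from the smoothing surrogate of~\cite{HWYZ}, namely $h_i(S)=\E_u[f_i(S+u)]$ for a random item $u$ from some \emph{pool}. Put $\mu_i=h_i(\varnothing)$ and $g_i=h_i-\mu_i$. Then $g_i\leq f_i\leq g_i+\mu_i$, so the optimum is at most a $g$-part plus a $\mu$-part. Continuous greedy collects $1-1/e$ of the first part, and a random assignment collects the second. The better of the two only guarantees $(e-1)/(2e-1)\approx0.387$. To reach $1/2$, we collect half of both parts at once. Our rounding scheme (Theorem~\ref{thm:round}) obtains half of the $g$-part and leaves one spare item for every two bidders served by the optimum. Giving a spare item to bidder $i$ should then add $\mu_i$.

The difficulty is that this last step works only if the spare items are distributed like the pool. They are whatever the allocation leaves over, while the allocation is computed from the pool. We break this circularity with cutting planes. Every pool gives linear inequalities that are valid for the same optimal allocation, so the inequalities can be accumulated across pools. We always move to the point of least norm that satisfies them. As a result, the leftover distribution changes noticeably only $\mathrm{Poly}(1/\eps)$ times. This is rare enough that we can discard each pool after use, which keeps the noise independent of our earlier choices.

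\subsection{Related work}
Roughgarden, Talgam-Cohen and Vondr\'ak~\cite{RTV} show that adversarial relative errors of size $\eps$ rule out any constant approximation of welfare with polynomially many value queries. For random errors they refer to~\cite{HS17}, whose theorems concern a single function. Inverse-polynomial additive errors can be tolerated~\cite{PJA,A}. That suffices when repeated queries give fresh noise, but not when the noise persists.

Several of our ingredients are borrowed. Smoothing by adding random items comes from~\cite{HS17,HWYZ}, and smoothing by deleting one is the comparison function of~\cite{HWYZ}. The valuations in our lower bound follow the impossibility result of~\cite{HS17} for choosing one element. The rounding uses the Poisson clocks of~\cite{CCPV}, exponential weights as in~\cite{FW}, and a form of fair contention resolution~\cite{FV}. The search is a round-or-cut procedure~\cite{CFLP} with least-norm iterates, in the spirit of~\cite{H}. That one optimal solution can serve as a benchmark for many objectives at once is also used in~\cite{CVZ}.

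\section{The model}
\label{sec:model}
Let $N$ be a set of $n$ items and $[m]$ the set of bidders. We write $S+j=S\cup\{j\}$, $S-j=S\setminus\{j\}$, $f(j)=f(\{j\})$ and $f(j\mid S)=f(S+j)-f(S)$.

\begin{definition}[\textbf{Valuations and allocations}]
A valuation is a function $f:2^N\to\mathbb R_{\geq0}$ with $f(\varnothing)=0$ that is monotone and submodular, that is, $f(j\mid A)\geq f(j\mid B)\geq0$ whenever $A\subseteq B$. An allocation is a tuple $(S_1,\dots,S_m)$ of disjoint subsets of $N$. Its welfare is $\sum_if_i(S_i)$, and $\OPT$ denotes the maximum welfare.
\end{definition}

\begin{definition}[\textbf{Noisy bidders}]
\label{def:noise}
Bidder $i$ answers the query $S$ with $\tilde f_i(S)=\xi_{i,S}f_i(S)$. The multipliers $\xi_{i,S}\geq0$ are drawn once, independently for all pairs $(i,S)$. They satisfy $\E[\xi_{i,S}]=1$ and $\E[\exp(|\xi_{i,S}-1|/\kappa)]\leq2$ for a known constant $\kappa\geq1$.
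\end{definition}

\noindent
This covers the noise distributions of~\cite{HWYZ,BCFLL}. Hidden constants may depend on $\kappa$.

\begin{problem}[\textbf{Submodular welfare with noisy bidders}]
\label{prob:main}
Given oracles $\tilde f_1,\dots,\tilde f_m$ for unknown valuations $f_1,\dots,f_m$, find an allocation of maximum expected welfare. The expectation is over the noise and the coins of the algorithm.
\end{problem}

\section{Rounding with linear auxiliary functions}
\label{sec:round}
This section gives a rounding scheme (Algorithm~\ref{alg:round}) and its analysis (Theorem~\ref{thm:round}). The scheme makes no queries. Fix a target ratio $\alpha\in[\frac12,1-\frac1e]$ and put $\beta=-\ln(1-\alpha)\in[\ln2,1]$. The main case is $\alpha=1/2$.

\begin{definition}[\textbf{Fractional allocations}]
\label{def:P}
For a nonnegative vector $X=(y_{ij},z_i,x_{ij})_{i\in[m],j\in N}$, put
\[
y_i=\sum_jy_{ij},\qquad b_i=\alpha(y_i+z_i),\qquad\lambda_j(X)=\sum_i(\alpha y_{ij}+\beta x_{ij}).
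\]
The polytope $\mathcal P$ consists of all such $X$ with
\begin{equation}
\label{eq:P}
y_i+z_i\leq1\ \ \forall i,\qquad\sum_i(x_{ij}+y_{ij})\leq1\ \ \forall j,\qquad\sum_j\lambda_j(X)+\sum_ib_i\leq(1-\eps)n.
\end{equation}
If $\alpha>1/2$, we also require that all $y_{ij}=0$.
\end{definition}

\noindent
The variable $y_{ij}$ says that bidder $i$ gets exactly $\{j\}$. The variable $z_i$ says that she gets some other bundle, whose items are given by the $x_{ij}$. The rounding will use item $j$ with probability roughly at most $\lambda_j$, and bidder $i$ will later get a spare item with probability $b_i$. Every $X\in\mathcal P$ has coordinates in $[0,1]$, $\|X\|_1\leq3n$ and $\lambda(X)\in[0,1]^N$.

\begin{definition}[\textbf{Benchmark point}]
\label{def:bench}
An allocation $O$ with $w$ nonempty bundles is \emph{$\alpha$-admissible} if $\alpha=1/2$ or $\alpha w\leq(1-\beta)n$. Its benchmark point $X^\star$ is $1-2\eps$ times the following vector. If $\alpha=1/2$ and $O_i=\{j\}$, set $y_{ij}=1$. For every other nonempty $O_i$, set $z_i=1$ and $x_{ij}=\mathbf 1[j\in O_i]+\eps|O_i|/n$ for all $j$. All remaining coordinates are $0$.
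\end{definition}

\begin{lemma}[\textbf{Feasibility of the benchmark}]
\label{lem:bench}
If $O$ is $\alpha$-admissible and $\eps<1/2$, then $X^\star\in\mathcal P$.
\end{lemma}
\begin{proof}
Before scaling, the second sum in~\eqref{eq:P} is at most $1+\eps$. Since $(1-2\eps)(1+\eps)\leq1-\eps$, it remains to bound the last left-hand side in~\eqref{eq:P} by $(1+\eps)n$ before scaling. The terms $\eps|O_i|/n$ contribute at most $\eps n$ to it. If $\alpha>1/2$, the rest is at most $\beta n+\alpha w\leq n$. If $\alpha=1/2$, a singleton contributes $\frac12+\frac12=1$, and a bundle of size $k\geq2$ contributes $k\ln2+\frac12\leq k$. So the rest is again at most $n$.
\end{proof}

For $v\geq0$ and $c>0$ with $cv<1$, let $\theta(v,c)$ be the time $t$ at which $\int_0^te^{-vs}\,ds=c$. Explicitly,
\begin{equation}
\label{eq:theta}
\theta(v,c)=c\sum_{k\geq0}\frac{(cv)^k}{k+1},\qquad e^{-v\theta(v,c)}=1-cv.
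\end{equation}
This function is increasing in both arguments, and $\theta(1,\alpha)=\beta$. Given a parameter $K\geq1$, call bidder $i$ \emph{big} if $\sum_jx_{ij}>K$, and \emph{small} otherwise. There are at most $n/K$ big bidders.

\begin{algorithm}[ht]
\caption{Rounding (\texttt{Round}($X$))}
\label{alg:round}
\DontPrintSemicolon
\Input{a point $X\in\mathcal P$ and a parameter $K$}
For small $i$, set $\tau_i\leftarrow\theta(y_i,\alpha)$ and $t_i\leftarrow\theta\big(z_i,\frac{\alpha}{1-\alpha y_i}\big)$\;
For big $i$, set $t_i\leftarrow\theta(z_i,\alpha)$ and $\tau_i\leftarrow\theta\big(y_i,\frac{\alpha}{1-\alpha z_i}\big)$\;
Draw exponential clocks $E_{ij}$ of rate $y_{ij}$ and $F_{ij}$ of rate $x_{ij}$, coupled as described below\;
$J_i\leftarrow\{\arg\min_jE_{ij}\}$ if $\min_jE_{ij}\leq\tau_i$, and $J_i\leftarrow\varnothing$ otherwise\;
$R_i(s)\leftarrow\{j:F_{ij}\leq s\}$ for $s\in[0,t_i]$\;
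For small $i$, set $S_i\leftarrow J_i$ if $J_i\neq\varnothing$, and $S_i\leftarrow R_i(t_i)$ otherwise\;
For big $i$, set $S_i\leftarrow J_i\cup R_i(t_i)$\;
\Return $(S_1,\dots,S_m)$
\end{algorithm}

All deadlines are well defined. Indeed, if $v+v'\leq1$, then $\alpha v/(1-\alpha v')\leq\alpha<1$. For $\alpha=1/2$, each deadline is at most $\theta(v,\frac1{1+v})=\frac{\ln(1+v)}v\leq1$, where $v$ is its first argument. For $\alpha>1/2$, we have $y_i=0$ and $t_i\leq\beta\leq1$.

Say that item $j$ \emph{rings} for bidder $i$ if $E_{ij}\leq\tau_i$ or $F_{ij}\leq t_i$. By the bounds above,
\begin{equation}
\label{eq:ring}
\Prb[j\text{ rings for }i]\leq1-e^{-(x_{ij}+y_{ij})}\leq\min\{x_{ij}+y_{ij},\,1-1/e\}.
\end{equation}
For each $j$, these probabilities sum to at most $1$. So we let each item, independently of the others, pick at most one bidder to ring for, with exactly these probabilities. We then draw its clocks conditionally on this choice. For each fixed bidder, all $2n$ clocks remain independent exponentials.

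\begin{definition}[\textbf{Auxiliary function}]
\label{def:aux}
Fix $X\in\mathcal P$. For bidder $i$, draw $s\in[0,t_i]$ with density proportional to $e^{z_is}$, independently of the clocks. Let $A_i=R_i(s)$ if $i$ is small, and $A_i=J_i\cup R_i(s)$ if $i$ is big. Given set functions $h_1,\dots,h_m$, the auxiliary function at $X$ is the linear function
\[
L_X(X')=\alpha\sum_i\Big(\sum_jy'_{ij}\,h_i(j)+z'_i\,\E[h_i(A_i)]+\sum_jx'_{ij}\,\E[h_i(j\mid A_i)]\Big).
\]
\end{definition}

\noindent
If the $h_i$ are monotone and submodular, then $h_i(A)+\sum_{j\in O_i}h_i(j\mid A)\geq h_i(O_i)$ for every $A$. Hence $L_X(X^\star)$ is large for every $X$. The next theorem identifies $L_X(X)$.

\begin{theorem}[\textbf{Performance of the rounding}]
\label{thm:round}
Algorithm~\ref{alg:round} returns an allocation, and:
\begin{enumerate}
\item[(1)] $\sum_j\max\{0,\ \Prb[j\in\bigcup_iS_i]-\lambda_j(X)\}\leq n/K$;
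\item[(2)] for all set functions $h_i$, with $\mu_i=h_i(\varnothing)$ and $g_i=h_i-\mu_i$, we have $L_X(X)=\sum_i\big(\E[g_i(S_i)]+b_i\mu_i\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The bundles are disjoint because every item of $S_i$ rings for $i$. We have $\Prb[J_i=\{j\}]=y_{ij}\int_0^{\tau_i}e^{-y_is}\,ds$. This equals $\alpha y_{ij}$ for small $i$, and $\alpha y_{ij}/(1-\alpha z_i)$ for big $i$.

(1) For small $i$, we have $\Prb[j\in S_i]\leq\alpha y_{ij}+(1-\alpha y_i)t_ix_{ij}$, and~\eqref{eq:theta} gives
\[
(1-\alpha y_i)\,t_i=\alpha\sum_{k\geq0}\frac1{k+1}\Big(\frac{\alpha z_i}{1-\alpha y_i}\Big)^k\leq\alpha\sum_{k\geq0}\frac{\alpha^k}{k+1}=\beta.
\]
For big $i$, we have $t_i\leq\beta$, so $\Prb[j\in S_i]\leq\Prb[J_i=\{j\}]+\beta x_{ij}$. Thus only big bidders can exceed their share of $\lambda(X)$, each by at most $1$ in total.

(2) Let $I$ be a random set independent of the clocks $F_{ij}$ of bidder $i$, and put $A(s)=I\cup R_i(s)$. The clocks are memoryless, so $\frac d{ds}\E[g_i(A(s))]=\sum_jx_{ij}\E[g_i(j\mid A(s))]$. Put $G(A)=z_ig_i(A)+\sum_jx_{ij}g_i(j\mid A)$. Integrating the derivative of $e^{z_is}\E[g_i(A(s))]$ gives
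\begin{equation}
\label{eq:ode}
\E[g_i(A(t_i))]=e^{-z_it_i}\,\E[g_i(I)]+\int_0^{t_i}e^{-z_i(t_i-s)}\,\E[G(A(s))]\,ds.
\end{equation}
For small $i$, take $I=\varnothing$. The weight in the integral has total mass $\alpha/(1-\alpha y_i)$, and $R_i(t_i)$ is used on an independent event of probability $1-\alpha y_i$. For big $i$, take $I=J_i$. The weight has total mass $\alpha$, and $e^{-z_it_i}=1-\alpha z_i$. In both cases,
\[
\E[g_i(S_i)]=\alpha\sum_jy_{ij}\,g_i(j)+\alpha\,\E[G(A_i)].
\]
Add $b_i\mu_i=\alpha(y_i+z_i)\mu_i$ to both sides and sum over $i$.
\end{proof}

\section{Our algorithm and main theorem for noisy bidders}
\label{sec:main}
We now combine the rounding with smoothing surrogates to obtain Algorithm~\ref{alg:main}.

\begin{theorem}[\textbf{Algorithmic results for noisy bidders}]
\label{thm:main}
There is a constant $C=C(\kappa)$ with the following property. Let $\eps\in(0,1/C)$, $\alpha\in[\frac12,1-\frac1e]$ and $n\geq(\eps^{-1}\ln(3m))^C$. Algorithm~\ref{alg:main} runs in time $\mathrm{Poly}(m,n,1/\eps)$. For every $\alpha$-admissible allocation $O$, its expected welfare is at least
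\[
\alpha\sum_if_i(O_i)-O(\eps)\,\OPT.
\]
\end{theorem}

\noindent
Every allocation is $\frac12$-admissible, which gives the ratio $\frac12-O(\eps)$. If $m\leq0.3n$, every allocation is admissible for $\beta=1-m/n$, which gives the ratio $1-e^{-(1-m/n)}-O(\eps)$.

\subsection{Useful notations and useful facts for Theorem~\ref{thm:main}}
The algorithm uses the parameters
\[
\gamma=\eps^5,\qquad\rho=\gamma^3/10,\qquad K=\lceil2/(\rho\eps)\rceil.
\]
The analysis also uses
\[
\zeta=\frac{\gamma\,\OPT}n,\qquad\bar f_i=\frac1n\sum_jf_i(j),\qquad M_i=\frac{160\bar f_i}{\eps^3}.
\]
Note that $f_i(S)\leq\OPT$ for all $i$ and $S$. We write \emph{w.h.p.} for ``with probability at least $1-(mn)^{-10}$''. By the choice of $C$, any fixed positive power of $n$ that appears below dominates the accompanying polynomials in $1/\eps$ and $\ln(mn)$.

\begin{fact}[\textbf{Bernstein's inequality, {\cite[Theorem 2.8.2]{Ver}}}]
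\label{fact:bern}
Let $T$ be a random set that takes each value with probability at most $p$, and suppose that $f_i(T)\leq U$ always. For $\delta\in(0,1]$, with probability at least $1-2\exp(-\Omega(\delta^2/p))$ over the noise, $|\E_T[\tilde f_i(T)-f_i(T)]|\leq\delta U$.
\end{fact}

\begin{fact}[\textbf{Two elementary bounds}]
\label{fact:elem}
(1) For every set $W$ of at most $n$ bidders, $\sum_{i\in W}M_i\leq160\eps^{-3}\OPT$. (2) If a random set $Z$ contains each item with probability at most $p$, then $\E[f_i(S\setminus Z)]\geq(1-p)f_i(S)$.
\end{fact}
\begin{proof}
For (1), giving the bidders of $W$ distinct random items has expected welfare $\sum_{i\in W}\bar f_i$. For (2), order $S$ and write $f_i(S)$ as a sum of successive marginals. By submodularity, $f_i(S\setminus Z)$ is at least the sum of those marginals whose items lie outside $Z$.
\end{proof}

The algorithm maintains a set $Z$ of \emph{retired} items, which is the union of all pools drawn so far. We write $S^\circ=S\setminus Z$.

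\begin{definition}[\textbf{Pools and smoothing surrogate functions}]
\label{def:pool}
To \emph{draw a pool} for a vector $\ell\in[0,1]^N$, do the following.
\begin{enumerate}
\item Put each $j\notin Z$ into a set $Q$ independently with probability $\rho\ell_j$. Then add $Q$ to $Z$.
\item For each bidder $i$ and each $u\in Q$, let the \emph{score} of $u$ be the $\lceil\eps|Q|\rceil$-th largest of the answers $\tilde f_i(\{u,u'\})$, $u'\in Q-u$.
\item Obtain $Q_i$ from $Q$ by deleting the $\lfloor\eps|Q|\rfloor$ items with the highest scores for $i$. Let $\sigma_i$ be twice the highest remaining score.
\end{enumerate}
The surrogate of bidder $i$ is $h_i(S)=\frac1{|Q_i|}\sum_{u\in Q_i}f_i(S^\circ+u)$. As before, $\mu_i=h_i(\varnothing)$ and $g_i=h_i-\mu_i$.
\end{definition}

\noindent
Steps 2 and 3 remove very valuable items, whose noise would not average out. Each $h_i$ is monotone and submodular. Since $f_i(S^\circ)\leq f_i(S^\circ+u)\leq f_i(S^\circ)+f_i(u)$, we have
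\begin{equation}
\label{eq:sandwich}
0\leq g_i(S)\leq f_i(S^\circ)\leq h_i(S).
\end{equation}

\paragraph{Freshness of the noise.}
While $Q$ is the current pool, every set that we query or average over meets $Q$ and avoids all earlier pools. When a new pool is drawn, the history therefore depends only on multipliers of sets that meet an earlier pool. We condition on this history. The multipliers used with the new pool still have their original independent laws. In the next three lemmas we assume that
\begin{equation}
\label{eq:assume}
\textstyle\sum_j\ell_j\geq\eps n,\qquad\text{and }|Z|\leq\gamma n\text{ before the pool is drawn.}
\end{equation}

Call item $j$ \emph{heavy} for $i$ if $f_i(j)>10\bar f_i/\eps^2$. Let $\mathcal F$ be the following fixed family of at most $3m(n+1)^K$ functions $N\to[0,1]$: the constant $1$, the indicator of the heavy items of each bidder, and the functions
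\[
\psi_{i,S}(j)=\min\{f_i(j\mid S)/M_i,\ 1\}\qquad(i\in[m],\ |S|\leq K).
\]
If $M_i=0$, then $f_i\equiv0$ and we set $\psi_{i,S}=0$.

\begin{lemma}[\textbf{Properties of a pool}]
\label{lem:pool}
W.h.p., the following hold.
\begin{enumerate}
\item[(1)] $|\rho^{-1}\sum_{u\in Q}\psi(u)-\langle\ell,\psi\rangle|\leq2\gamma n$ for all $\psi\in\mathcal F$. In particular, $\rho\eps n/2\leq|Q|\leq2\rho n$.
\item[(2)] $f_i(u)\leq\sigma_i\leq M_i$ for all $i$ and all $u\in Q_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The mean of $\rho^{-1}\sum_{u\in Q}\psi(u)$ is within $\gamma n$ of $\langle\ell,\psi\rangle$ by~\eqref{eq:assume}. By Hoeffding's inequality, a further deviation of $\gamma n$ has probability at most $2\exp(-2\rho^2\gamma^2n)$. Take a union bound over $\mathcal F$.

(2) At most $\eps^2n/10$ items are heavy for $i$. By (1), at most $\eps|Q|/8$ of them lie in $Q$. Every multiplier satisfies $\Prb[\xi>4/\eps]\leq\eps/4$ by Markov's inequality. It also satisfies $\Prb[\xi\geq1/2]\geq1/(4\E[\xi^2])\geq2\eps$ by the Paley--Zygmund inequality, because $\eps<1/C$. By Hoeffding's inequality, w.h.p.\ the following holds for all $i$ and $u\in Q$: among the multipliers $\xi_{i,\{u,u'\}}$, at least $\lceil\eps|Q|\rceil$ are at least $1/2$, and at most $\eps|Q|/2$ exceed $4/\eps$.

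The first property shows that the score of $u$ is at least $f_i(u)/2$, so $f_i(u)\leq\sigma_i$ on $Q_i$. If $u$ is not heavy, the second property shows that fewer than $\eps|Q|$ of its answers exceed $\frac4\eps\cdot\frac{20\bar f_i}{\eps^2}=M_i/2$. So only heavy items have scores above $M_i/2$, and all such scores are deleted. Hence $\sigma_i\leq M_i$.
\end{proof}

We use two noisy averages. The first estimates values. Let $u\in Q_i$ and $e\in S^\circ$ be uniformly random, and put
\[
\tilde h_i(S)=\begin{cases}\E_u[\tilde f_i(S^\circ+u)]&\text{if }|S^\circ|\leq1/\gamma,\\ \E_{e,u}[\tilde f_i(S^\circ-e+u)]&\text{otherwise.}\end{cases}
\]
Its error is too large to be summed over the items of a large optimal bundle. For that purpose we use a second average. Call $S$ \emph{roomy} if $|N\setminus(S\cup Z)|\geq n/4$. For roomy $S$, let $H$ be a uniformly random $3$-subset of $N\setminus(S\cup Z)$, and put
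\[
d_i(j,S)=\E_H[h_i(j\mid S\cup H)],\qquad
\tilde d_i(j,S)=\E_{H,u}\big[\tilde f_i\big((S\cup H+j)^\circ+u\big)-\tilde f_i\big((S\cup H)^\circ+u\big)\big].
\]
Both quantities are defined to be $0$ if $S$ is not roomy. By submodularity, $d_i(j,S)\leq h_i(j\mid S)$.

\begin{lemma}[\textbf{Concentration of the noisy averages}]
\label{lem:conc}
Suppose that the conclusions of Lemma~\ref{lem:pool} hold. W.h.p., simultaneously for all $i$, $j$ and $S\subseteq N$,
\[
|\tilde h_i(S)-h_i(S)|\leq2\gamma\,(h_i(S)+\sigma_i)\qquad\text{and}\qquad|\tilde d_i(j,S)-d_i(j,S)|\leq2\zeta.
\]
\end{lemma}
\begin{proof}
Every set in these averages contains exactly one item of $Q$, whereas the scores use sets with two. So we may condition on $Q_i$ and $\sigma_i$. Note that $|Q_i|\geq\rho\eps n/4$.

Every set in the average $\tilde h_i(S)$ has value at most $f_i(S^\circ)+\sigma_i\leq h_i(S)+\sigma_i$. Apply Fact~\ref{fact:bern} with $\delta=\gamma$, and let $s=|S^\circ|$. For $s\leq1/\gamma$, the failure probability is $\exp(-\Omega(\gamma^2\rho\eps n))$, and there are at most $(n+1)^{1/\gamma}$ such sets $S^\circ$. For larger $s$, the average runs over $s|Q_i|$ distinct sets. The failure probability is then $\exp(-\Omega(s\gamma^2\rho\eps n))$, and there are at most $n^s$ sets of size $s$. The union bound succeeds in both cases. Deleting $e$ introduces a bias of at most $h_i(S)/s\leq\gamma h_i(S)$, because submodularity gives $\sum_{e\in S^\circ}h_i(e\mid S-e)\leq h_i(S)$.

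In each of the two terms of $\tilde d_i(j,S)$, distinct pairs $(H,u)$ give distinct sets, and there are $\Omega(\rho\eps n^4)$ pairs. Apply Fact~\ref{fact:bern} with $U=\OPT$ and $\delta=\gamma/n$. The failure probability is $\exp(-\Omega(\gamma^2\rho\eps n^2))$, which allows a union bound over all $mn2^n$ triples $(i,j,S)$.
\end{proof}

A union bound also shows that w.h.p.\ all $m2^n$ multipliers are at most $n^2$. Call a pool \emph{good} if the conclusions of Lemmas~\ref{lem:pool} and~\ref{lem:conc} hold.

\begin{lemma}[\textbf{Approximation of $L_X$}]
\label{lem:approx}
Suppose that the pool is good and all multipliers are at most $n^2$. Given any $X\in\mathcal P$, we can compute in polynomial time a linear function $\widehat L$ that w.h.p.\ has coefficients in $[0,2\,\OPT]$ and satisfies
\begin{align}
\widehat L(X)&\leq L_X(X)+O(\eps)\,\OPT,\label{eq:sound}\\
\widehat L(X^\star)&\geq\alpha\sum_if_i(O_i\setminus Z)-O(\eps)\,\OPT.\label{eq:complete}
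\end{align}
\end{lemma}
\begin{proof}
Fix a bidder and drop the index $i$. Let $A$ be the random set of Definition~\ref{def:aux}, and put $a=\E[h(A)]$ and $a_j=\E[h(A+j)]$.

\emph{Construction.} Each of $\tilde h(j)$, $\E[\tilde h(A)]$, $\E[\tilde h(A+j)]$ and $\E[\tilde d(j,A)]$ is the mean of an oracle answer, or of a difference of two answers, at sets that we can sample. All answers lie in $[0,n^2\OPT]$. By Hoeffding's inequality, $O(n^6\gamma^{-2}\ln(mn))$ samples for each mean estimate all of them within $\zeta$ w.h.p. By Lemma~\ref{lem:conc}, we obtain an estimate $\hat d_j$ within $3\zeta$ of $\E[d(j,A)]$. For each $v\in\{h(j),a,a_j\}$, we obtain an estimate $\hat v$ within $2\gamma(v+\sigma)+\zeta$ of $v$. Since $\sigma$ is known, we can compute
\[
v^-=\max\Big\{0,\ \frac{\hat v-2\gamma\sigma}{1+2\gamma}\Big\},\qquad v^+=\frac{\hat v+2\gamma\sigma}{1-2\gamma},\qquad D_j=\max\{0,\ a_j^--a^+,\ \hat d_j\}.
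\]
These satisfy $v^-\leq v+\zeta$, $v^+\geq v-2\zeta$ and $|v^\pm-v|=O(\gamma(v+\sigma)+\zeta)$. In $\widehat L$, we give the variables $y_{ij}$, $z_i$ and $x_{ij}$ the coefficients $\alpha h(j)^-$, $\alpha a^-$ and $\alpha D_j$, respectively.

\emph{Proof of~\eqref{eq:sound}.} Since $\E[d(j,A)]\leq a_j-a$, each coefficient exceeds the corresponding coefficient of $L_X$ by at most $3\zeta$. This gives the range of the coefficients. It also gives~\eqref{eq:sound}, because $\|X\|_1\leq3n$.

\emph{Proof of~\eqref{eq:complete}.} Suppose that the bidder's bundle $O$ is nonempty, and write her contribution to $\widehat L(X^\star)$ as $\alpha(1-2\eps)\Gamma$. Put $\Delta=\gamma(h(O)+\sigma)+\zeta$. We claim that
\begin{equation}
\label{eq:Gamma}
\Gamma\geq(1-O(\eps))\,h(O)-O(\Delta/\eps)-3|O|\zeta.
\end{equation}
If $O=\{j\}$ is encoded by $y_{ij}$, then $\Gamma=h(j)^-$ and the claim is clear. Otherwise,
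\[
\Gamma=a^-+\sum_{j\in O}D_j+\frac{\eps|O|}n\sum_{j\in N}D_j.
\]
If $a>2h(O)$, the first term alone gives~\eqref{eq:Gamma}. So assume that $a\leq2h(O)$. Then
\begin{equation}
\label{eq:coarse}
a^-\geq a-O(\Delta),\qquad D_j\geq(1-O(\gamma))(a_j-a)-O(\Delta).
\end{equation}
If $|O|<24/\eps$, the claim follows from~\eqref{eq:coarse} and the inequality $a+\sum_{j\in O}(a_j-a)\geq h(O)$.

Now let $|O|\geq24/\eps$. By~\eqref{eq:ring}, each item independently fails to ring for this bidder with probability at least $1/e$. Since $|Z|\leq2\gamma n$, the set $A$ is roomy with probability at least $1-\eps$. For roomy $A$, submodularity gives
\[
\sum_{j\in O}d(j,A)\geq h(O)-\E_H[h(A\cup H)]\geq h(O)-h(A)-\frac{12}n\sum_{j\in N}h(j\mid A).
\]
Taking expectations and using $D_j\geq\hat d_j$, we get
\[
\sum_{j\in O}D_j\geq(1-\eps)h(O)-a-\frac{12}n\sum_{j\in N}(a_j-a)-3|O|\zeta.
\]
By~\eqref{eq:coarse}, the last term of $\Gamma$ is at least $\frac{24}n\sum_jD_j\geq\frac{12}n\sum_j(a_j-a)-O(\Delta)$. Adding the three terms of $\Gamma$ proves~\eqref{eq:Gamma}.

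Finally, sum~\eqref{eq:Gamma} over the at most $n$ bidders with $O_i\neq\varnothing$. The terms $\gamma h_i(O_i)/\eps$ are absorbed into the factor $1-O(\eps)$. The terms $\gamma\sigma_i/\eps$ sum to $O(\gamma\eps^{-4})\OPT=O(\eps)\OPT$ by Fact~\ref{fact:elem}(1). The terms containing $\zeta$ sum to $O(n\zeta/\eps)\leq O(\eps)\OPT$. Since $h_i(O_i)\geq f_i(O_i\setminus Z)$, we obtain~\eqref{eq:complete}.
\end{proof}

\subsection{Algorithm for Theorem~\ref{thm:main}}
Algorithm~\ref{alg:main} has a search phase and a completion phase. The search is guided by the positive definite quadratic form
\[
\Phi(X)=\|X\|_2^2+\|\lambda(X)\|_2^2,
\]
which is at most $4n$ on $\mathcal P$. Its first term limits the number of iterations, and its second term limits the number of pools. We write $\|\widehat L\|_\infty$ for the largest coefficient of $\widehat L$. If a step cannot be carried out because a set has too few items, the algorithm returns the empty allocation.

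\begin{algorithm}[ht]
\caption{Welfare maximization with noisy bidders}
\label{alg:main}
\DontPrintSemicolon
\Input{oracles $\tilde f_1,\dots,\tilde f_m$, a target ratio $\alpha$, and $\eps$}
$\mathcal C\leftarrow\mathcal P$, $Z\leftarrow\varnothing$, $k\leftarrow0$\;
\While(\Comment*[f]{Search phase}){$\mathcal C\neq\varnothing$}{
$k\leftarrow k+1$ and $X_k\leftarrow\arg\min_{X\in\mathcal C}\Phi(X)$\;
\If{$k=1$ or $\|\mathbf 1-\lambda(X_k)-\ell\|_1>\gamma n$}{
Set $\ell\leftarrow\mathbf 1-\lambda(X_k)$ and draw a pool for $\ell$ (Definition~\ref{def:pool})\;}
Compute $\widehat L_k$ at $X_k$ as in Lemma~\ref{lem:approx}, and leave the loop if $\widehat L_k=0$\;
$\mathcal C\leftarrow\{X\in\mathcal C:\widehat L_k(X)\geq\widehat L_k(X_k)+\eps\|\widehat L_k\|_\infty\}$\;}
Let $X$ be the iterate with the largest $\widehat L_k(X_k)$, and restore the $\ell$, $Q$ and $Z$ used with it\;
$(S_1,\dots,S_m)\leftarrow\mathtt{Round}(X)$, and let $p_j$ be the probability that $j$ is unallocated\Comment*[r]{Completion phase}
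Put each unallocated $j\notin Z$ into a set $B$ independently with probability $\min\{1,\ell_j/p_j\}$\;
With fresh coins, select at most $\lceil\sum_ib_i\rceil$ bidders, each bidder $i$ with probability $b_i$\;
Give $S_i^\circ$ to every bidder $i$\;
Give distinct uniformly random items of $B$ to the selected bidders with $|S_i^\circ|\leq K$\;
Give distinct uniformly random items of $Q$ to the other selected bidders\;
\Return the resulting allocation
\end{algorithm}

The probabilities $p_j$ have closed forms in terms of the rates and deadlines. To select the bidders, lay intervals of lengths $b_i$ end to end, and take those that contain a point of a randomly shifted unit grid. The sets $S_i^\circ$, $B$ and $Q$ are pairwise disjoint, so the output is an allocation.

\subsection{Proof of Theorem~\ref{thm:main}}
We bound the numbers of iterations and pools, and then analyze the two phases.

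\paragraph{Query complexity of Algorithm~\ref{alg:main}.}
Let $k<k'$. The point $X_k$ minimizes $\Phi$ over a convex set that contains $X_{k'}$. First-order optimality gives
\begin{equation}
\label{eq:pyth}
\Phi(X_{k'})\geq\Phi(X_k)+\Phi(X_{k'}-X_k).
\end{equation}
Each cut forces $\|X_{k+1}-X_k\|_1\geq\eps$. The dimension is at most $3mn$, so $\Phi$ grows by at least $\eps^2/(3mn)$ in each iteration. Hence there are $O(mn^2/\eps^2)$ iterations. Each one solves a convex quadratic program and calls Lemma~\ref{lem:approx} once, so the time and the number of queries are polynomial.\footnote{We treat oracle answers and sampling as real-number operations. The quadratic programs can be given short rational data: round the coefficients of each cut down to multiples of $\eps\|\widehat L_k\|_\infty/n$, and its right-hand side up to such a multiple. This changes only the hidden constants.}

If consecutive pools are drawn in iterations $k$ and $k'$, then $\|\lambda(X_{k'}-X_k)\|_1>\gamma n$. By~\eqref{eq:pyth} and the Cauchy--Schwarz inequality, $\Phi$ grows by more than $\gamma^2n$ between them. Therefore
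\begin{equation}
\label{eq:pools}
\text{at most }1+4/\gamma^2\leq5/\gamma^2\text{ pools are drawn in any execution.}
\end{equation}

\paragraph{Approximation at the search phase.}
The last constraint of~\eqref{eq:P} gives $\sum_j\ell_j\geq\eps n$. As long as the pools are good, \eqref{eq:pools} gives $|Z|\leq2\rho n\cdot5/\gamma^2=\gamma n$. So~\eqref{eq:assume} holds by induction. Let $\mathcal E$ be the event that all pools are good, all multipliers are at most $n^2$, and all calls to Lemma~\ref{lem:approx} succeed. A union bound gives $\Prb[\mathcal E]\geq1-\eps$.

Assume $\mathcal E$. By Lemma~\ref{lem:bench}, $X^\star$ initially lies in $\mathcal C$. So either some iteration $k$ cuts it off, or some $\widehat L_k$ is zero. In both cases, $\widehat L_k(X_k)\geq\widehat L_k(X^\star)-2\eps\,\OPT$ for this $k$. Let $Z_{\rm all}$ be the union of all pools. Apply~\eqref{eq:complete} to this iteration, and~\eqref{eq:sound} to the chosen iterate $X$. We obtain
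\begin{equation}
\label{eq:search}
L_X(X)\geq\alpha\sum_if_i(O_i\setminus Z_{\rm all})-O(\eps)\,\OPT,
\end{equation}
where $L_X$ is formed from the surrogates in force at the chosen iteration.

\begin{lemma}[\textbf{Approximation at the completion phase}]
\label{lem:complete}
Conditioned on any outcome of the search phase in $\mathcal E$, the expected welfare is at least $(1-\eps)L_X(X)-O(\eps)\,\OPT$.
\end{lemma}
\begin{proof}
We first show that $B$ resembles $Q$. More precisely, we show that w.h.p.
\begin{equation}
\label{eq:B}
\Big|\sum_{j\in B}\psi(j)-\langle\ell,\psi\rangle\Big|\leq5\gamma n\qquad\text{for all }\psi\in\mathcal F.
\end{equation}
The rule for drawing pools ensures that $\|\mathbf 1-\lambda(X)-\ell\|_1\leq\gamma n$. By Theorem~\ref{thm:round}(1), $\sum_j\max\{0,\ell_j-p_j\}\leq\gamma n+n/K\leq2\gamma n$. Moreover, $\Prb[j\in B]=\min\{\ell_j,p_j\}$ for $j\notin Z$, and $|Z|\leq\gamma n$. So the mean of $\sum_{j\in B}\psi(j)$ is within $3\gamma n$ of $\langle\ell,\psi\rangle$.

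Call a small bidder \emph{overloaded} if more than $n^{1/4}$ items ring for her. The expected number is at most $K+1$, so a Chernoff bound shows that this has probability at most $2^{-n^{1/4}}$. Let $B'$ be $B$ without the items that ring for overloaded bidders. Then $B'=B$ except with probability $m2^{-n^{1/4}}$, and replacing $B$ by $B'$ changes the mean by at most $1$.

The set $B'$ is a function of $n$ independent inputs, one for each item, consisting of its clocks and its coin for $B$. Changing one input affects at most two bidders. For a big bidder, the only other items whose membership in $B'$ can change are the old and new elements of $J_i$. For a small bidder who is overloaded both before and after the change, no other item is affected. For any other small bidder, at most $n^{1/4}+1$ items are affected. Thus $\sum_{j\in B'}\psi(j)$ changes by at most $3n^{1/4}$. By McDiarmid's bounded-differences inequality~\cite{McD}, it deviates from its mean by $\gamma n$ with probability at most $2\exp(-2\gamma^2\sqrt n/9)$. A union bound over $\mathcal F$ proves~\eqref{eq:B}.

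Assume~\eqref{eq:B}. There are enough spare items. Indeed, taking $\psi=1$ and using~\eqref{eq:P} gives
\[
|B|\geq n-\sum_j\lambda_j(X)-6\gamma n\geq\sum_ib_i+(\eps-6\gamma)n\geq\Big\lceil\sum_ib_i\Big\rceil,
\]
and at most $n/K\leq|Q|$ bidders have $|S_i^\circ|>K$. Since $\sum_j\ell_j\geq\eps n$, Lemma~\ref{lem:pool}(1) and~\eqref{eq:B} also show that the averages of any $\psi\in\mathcal F$ over $B$ and over $Q$ differ by $O(\gamma/\eps)$.

Now fix the bundles, the set $B$ and the set $W$ of selected bidders. A bidder outside $W$ has value $f_i(S_i^\circ)\geq g_i(S_i)$ by~\eqref{eq:sandwich}. A bidder who gets an item of $Q$ has expected value at least $(1-\eps)h_i(S_i)$, because $|Q_i|\geq(1-\eps)|Q|$. For a bidder who gets an item of $B$, put $\psi=\psi_{i,S_i^\circ}$. Her expected value is at least
\begin{align*}
f_i(S_i^\circ)+\frac{M_i}{|B|}\sum_{j\in B}\psi(j)
&\geq f_i(S_i^\circ)+\frac{M_i}{|Q|}\sum_{u\in Q_i}\psi(u)-O(\gamma/\eps)M_i\\
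&\geq(1-\eps)\,h_i(S_i)-O(\gamma/\eps)M_i.
\end{align*}
The last step uses $M_i\psi(u)=f_i(u\mid S_i^\circ)$ for $u\in Q_i$, which follows from Lemma~\ref{lem:pool}(2). Since $|W|\leq n$, Fact~\ref{fact:elem}(1) shows that the expected welfare is at least $(1-\eps)Y-O(\eps)\OPT$, where
\[
Y=\sum_ig_i(S_i)+\sum_{i\in W}\mu_i.
\]
By Theorem~\ref{thm:round}(2), $\E[Y]=L_X(X)$. By~\eqref{eq:sandwich} and $\mu_i\leq M_i$, we always have $0\leq Y\leq O(\eps^{-3})\OPT$. So the outcomes in which~\eqref{eq:B} fails contribute at most $\eps\,\OPT$ to $\E[Y]$.
\end{proof}

\paragraph{Approximation ratio of Algorithm~\ref{alg:main}.}
By~\eqref{eq:pools}, each item lies in $Z_{\rm all}$ with probability at most $5\rho/\gamma^2\leq\eps$. Fact~\ref{fact:elem}(2) gives $\E[\sum_if_i(O_i\setminus Z_{\rm all})]\geq(1-\eps)\sum_if_i(O_i)$. The outcomes outside $\mathcal E$ contribute at most $\eps\,\OPT$ to this expectation. Combining this with~\eqref{eq:search} and Lemma~\ref{lem:complete} proves Theorem~\ref{thm:main}.\qed

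\section{A matching impossibility result}
\label{sec:lower}
We now show that the ratio $1/2$ is optimal. The instance hides a perfect matching that is visible only through one noisy answer for each bidder--item pair.

\begin{theorem}[\textbf{Impossibility beyond one half}]
\label{thm:lower}
Let the multipliers be i.i.d.\ copies of a fixed variable $\xi$. Suppose that the law of $2\xi$ has a density $r$ with respect to the law of $\xi$, and that $\E[\max\{0,\ln r(2\xi)\}]<\infty$. Then for every algorithm, with any number of queries, there is an instance with $m=n$ on which its expected welfare is at most $\left(\frac12+o(1)\right)\OPT$.
\end{theorem}

\noindent
The exponential distribution with mean $1$ satisfies both Definition~\ref{def:noise} and this hypothesis, with $r(w)=e^{w/2}/2$.

\begin{proof}
Let $\pi:[n]\to N$ be a uniformly random bijection, and put
\[
f_i(S)=\min\{2,\ |S|+\mathbf 1[\pi(i)\in S]\}.
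\]
These valuations are budget-additive, hence submodular, and $\OPT=2n$. Call bidder $i$ a \emph{hit} if she receives exactly $\{\pi(i)\}$. Every other bidder has $f_i(S_i)\leq|S_i|$. So the welfare is at most $n$ plus the number of hits.

Let $\Prb$ be the joint law of $\pi$, all oracle answers and the coins of the algorithm. Define $\Prb_0$ in the same way, except that every singleton answer has the law of $\xi$. All larger sets have value $2$, so under $\Prb_0$ the output is independent of $\pi$. Hence
\[
\Prb_0[\text{at least }k\text{ hits}]\leq\binom nk\frac{(n-k)!}{n!}=\frac1{k!}.
\]
The likelihood ratio is $d\Prb/d\Prb_0=\prod_ir(\tilde f_i(\pi(i)))$. Put $c=1+\E[\max\{0,\ln r(2\xi)\}]$. By the law of large numbers, the ratio is at most $e^{cn}$ with $\Prb$-probability $1-o(1)$. Therefore
\[
\Prb[\text{at least }k\text{ hits}]\leq o(1)+e^{cn}/k!,
\]
which is $o(1)$ for $k=\lceil3cn/\ln n\rceil$. The expected welfare is thus at most $(1+o(1))n$ on average over $\pi$, and so for some fixed $\pi$.
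\end{proof}

\section{Discussions}
One might hope for a common generalization of Theorem~\ref{thm:main} and the matroid results of~\cite{HWYZ}, with many noisy bidders and a matroid constraint on the set of allocated items. No constant ratio is possible there.

\begin{claim}
With exponential noise and a partition matroid constraint on the allocated items, no algorithm achieves a positive constant ratio.
\end{claim}
\begin{proof}
Fix $k$ and a set $D$ of $k$ items. Allow at most one item outside $D$ to be allocated. Take $n$ bidders, of whom $k$ uniformly random ones are special. Every bundle with an item outside $D$ has value $1$. A nonempty subset of $D$ has value $1$ for a special bidder and $1/k$ for the others. These are unit-demand valuations, and $\OPT\geq k$. The welfare is at most $2$ unless a special bidder gets an item of $D$.

If all answers were generated as for non-special bidders, this event would have probability at most $k^2/n$. The likelihood ratio of the true law is a product of $k(2^k-1)$ finite random factors, whose joint law does not depend on $n$. So the true probability is also $o(1)$, and the approximation ratio is at most $2/k+o(1)$.
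\end{proof}

Our results have three limitations. The guarantee of Theorem~\ref{thm:main} holds in expectation, and we have not proved a high-probability version. The polynomials in the running time and in the bound on $n$ have large degrees. Finally, Theorem~\ref{thm:lower} shows that $1/2$ is optimal for the class of noise in Definition~\ref{def:noise}, but not for each distribution in it. In particular, its hypothesis fails for noise with bounded support.

\section{Conclusions}
We studied submodular welfare when each bidder has her own persistent noisy oracle. The optimal ratio is $1/2$, both in polynomial time and with unlimited queries. The polynomial-time ratio returns to $1-1/e$ when items greatly outnumber bidders. The algorithm smooths the noise with items that its own allocation leaves over.

Two questions remain. The first is to find the optimal ratio as a function of $m/n$. Theorem~\ref{thm:main} beats $1/2$ for every fixed $m/n<2(1-\ln2)\approx0.61$, while Theorem~\ref{thm:lower} applies at $m/n=1$. The second is how the answer changes for a fixed bounded noise distribution.

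\end{document}
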